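# Rank-Regret Minimization in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-regret minimization (RRM) problem selects $r$ of $n$ tuples so that, for every linear utility function, the best selected tuple ranks as high as possible in the dataset. Let $k^*(r)$ be the optimal worst-case rank. Xiao and Li solved RRM in 2D space in $O(n^2\log n)$ time. In high-dimensional (HD) space they gave an approximation algorithm whose rank bound holds for most utility functions.

We improve both results. In 2D space, we solve RRM exactly in $O(n\log^4 n)$ expected time for every $r$. In any fixed dimension $d\ge3$, we compute in $O(n\log n)+(r/\epsilon)^{O(1)}$ time two sets whose guarantees hold for all utility functions. One has $O(r\log 2r)$ tuples and rank-regret at most $(1+\epsilon)k^*(r)$. The other has $O(r^{\lfloor d/2\rfloor})$ tuples and rank-regret at most $k^*(r)$. For $d\ge4$, no near-linear algorithm can improve the second size by more than a constant factor unless 3SUM has a near-linear algorithm.

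**Index Terms:** Top-$k$ query; Rank-regret; $\epsilon$-net; Shallow cutting; Hitting set

## I. Introduction

A database often has to show a short list to users whose preferences it does not know. A hotel site, for instance, may have room for ten offers, while each visitor weighs price, location and comfort differently. The list is good if every visitor finds on it a hotel near the top of his or her own ranking.

Nanongkai et al. [19] measured a user's loss by scores. Asudeh et al. [3] measured it by ranks and posed the rank-regret representative (RRR) problem, which asks for a smallest set containing a top-$k$ tuple of every user. The journal version [2] connects RRR with $\epsilon$-nets and gives further exact and approximate algorithms.

Xiao and Li [25] studied the fixed-size version, RRM, and its restriction RRRM to a given space of utility functions. Their algorithm 2DRRM is exact and takes $O(n^2\log n)$ time and $O(n^2)$ space. Their algorithm HDRRM replaces the utility space by a finite set $\mathbb D$ of $O(r\delta^{-2}\log n+\epsilon^{1-d})$ vectors. It returns $r$ tuples that compete with the best $(r-d)/(1+\ln|\mathbb D|)$ tuples [25, Theorem 10]. The rank bound holds on $\mathbb D$, and with probability $1-\delta$ for a random user. The remaining users get only a bound on scores, which does not bound their rank. For constant parameters the time is $O(n\log^2n)$.

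A guarantee for all users can be obtained by listing all top-$k$ sets and hitting them. In 2D there are $O(nk^{1/3})$ such sets [12], so recent halfplane algorithms [14], [24] give an exact solution in $\tilde O(nk^{1/3})$ time. In 3D there are $O(nk^{3/2})$ sets [22], and hitting them admits a constant-factor approximation [1], [8]. In higher dimensions the factor is $O(\log r)$ [5]. However, the list can have $n^{d-1}e^{\Omega(\sqrt{\log n})}$ members [23]. Our algorithms never build it.

Our contributions are as follows.

- In 2D space, we solve RRM and RRRM exactly in $O(n\log^4n)$ expected time, and RRR in $O(n\log^3n)$ expected time (Theorem 2). To our knowledge, these are the first exact algorithms that are near-linear for all $r$ and $k$.
- In HD space, we obtain rank-regret $(1+\epsilon)k^*(r)$ with $O(r\log 2r)$ tuples, and $k^*(r)$ with $O(r^{\lfloor d/2\rfloor})$ tuples, in $O(n\log n)+(r/\epsilon)^{O(1)}$ time (Theorems 3 and 4). The guarantees of HDRRM can be kept as well, against a competitor whose size no longer depends on $n$ (Corollary 1).
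- In 3D space and general position, we obtain rank-regret $k^*(r)$ with $O(r)$ tuples in deterministic $O(n\log^4n)$ time for every $r$ (Theorem 5).
- For $d\ge4$, we show that matching $k^*(r)$ with $c_dr^{\lfloor d/2\rfloor}$ tuples is 3SUM-hard for a small constant $c_d>0$, even when $r$ is fixed (Theorem 1).

## II. Problem Definition

Let $D$ be a multiset of $n\ge2$ tuples in $[0,1]^d$, where $d$ is a constant. A utility vector $u\ge0$ gives tuple $t$ the utility $w(u,t)=\sum_iu[i]t[i]$. For nonempty $S\subseteq D$, let $w(u,S)=\max_{t\in S}w(u,t)$.

Scaling $u$ changes no rank, so we assume $\sum_iu[i]=1$. The utility space $\mathbb U$ is a convex polytope with $O(1)$ facets inside this simplex.

**Definition 1.** The rank-regret of $S$ for $u$ is
$$\nabla_u(S)=1+|\{t\in D: w(u,t)>w(u,S)\}|.$$
For a set $\mathbb D$ of vectors, $\nabla_{\mathbb D}(S)=\max_{u\in\mathbb D}\nabla_u(S)$. We write $\nabla(S)$ for $\nabla_{\mathbb U}(S)$.

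**Definition 2 (RRM and RRRM Problems).** Given $1\le r\le n$, RRRM asks for a set attaining
$$k^*(r)=\min\{\nabla(S):S\subseteq D,\ 1\le|S|\le r\}.$$
RRM is the case where $\mathbb U$ is the whole simplex.

RRM is NP-hard for $d\ge3$ [3]. All our algorithms are stated for general $\mathbb U$ and run on a real RAM. Ties are allowed except in Theorem 5. "With high probability" means with probability at least $1-1/n$.

## III. Theoretical Property

This section expresses rank-regret through conflict sets, recalls two standard tools, and proves the lower bound.

### A. Conflict Sets

View each tuple $t$ as the hyperplane $z=w(u,t)$ over $\mathbb U$. The *envelope* of $S$ consists of the points $(u,w(u,S))$. The *conflict set* of a point $q=(u,z)\in\mathbb U\times\mathbb R$ is
$$C(q)=\{t\in D:w(u,t)>z\}.$$
It is the intersection of $D$ with an open halfspace.

**Lemma 1.**

1. $\nabla(S)-1$ is the maximum of $|C(q)|$ over the envelope of $S$.
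2. If $\nabla(S)\le k$, then $S$ meets every conflict set of size at least $k$.
3. If $q$ is a convex combination of $v_1,\dots,v_s$, then $C(q)\subseteq\bigcup_iC(v_i)$.

*Proof.* Part 1 restates Definition 1. If $S$ misses $C(u,z)$, then $w(u,S)\le z$, so $C(u,z)\subseteq C(u,w(u,S))$. This gives part 2. Part 3 holds because $w(u,t)-z$ is linear in $(u,z)$. ∎

### B. Nets and Reweighting

A *$1/\rho$-net* of a multiset of $m$ tuples is a subset that meets every open halfspace containing more than $m/\rho$ of them.

**Fact 1.** For $\rho\ge2$, a $1/\rho$-net of size $O(\rho\log\rho)$ can be computed in polynomial time [18]. For $d\le3$, one of size $O(\rho)$ can be computed deterministically in $O(m\log m)$ time [9], [17].

A $1/\rho$-net of $D$ has rank-regret at most $1+n/\rho$. Hence
$$r\cdot k^*(r)=O(n)\qquad\text{for }d\le3.\tag{1}$$

The next lemma is the reweighting argument of Clarkson [11] and of Brönnimann and Goodrich [5]. Start with weight $\mu(t)=1$ on every tuple. A *doubling step* takes a point $q$ with $|C(q)|\ge k$ and $\mu(C(q))\le\mu(D)/(2r)$, and doubles all weights in $C(q)$.

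**Lemma 2.** If $k\ge k^*(r)$, every sequence of doubling steps has length at most $6r\ln n$.

*Proof.* By Lemma 1, each step doubles a tuple of a fixed optimal set. After $T$ steps, $2^{T/r}\le\mu(D)\le ne^{T/(2r)}$. Now use $\ln2-1/2>1/6$. ∎

### C. Lower-Bound

The problem 3-LINES asks whether three of $n$ distinct lines with integer coefficients have a common point. 3SUM reduces to it [13], and no near-linear algorithm is known for either problem. The following reduction preserves the exponent of the running time.

**Theorem 1.** Fix $d\ge4$, $j=\lfloor d/2\rfloor$ and $r\ge5j+1$. Let $p=\lfloor(r-j-1)/(2j)\rfloor$ and $m=p^j=\Theta(r^{j})$. Suppose an algorithm for RRM runs in $O(n^c)$ time, $c\ge1$, and with probability at least $2/3$ returns at most $m/2$ tuples with rank-regret at most $k^*(r)$. Then 3-LINES can be solved with high probability in $O(n^c\log n)$ time.

*Proof.* We first encode $m$ instances of 3-LINES, each with $\nu$ lines, in one dataset. The instances occupy separate faces of a product of $j$ convex polygonal regions.

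*Encoding one instance.* Write each line as $h(\xi)=0$ with $\xi\in\mathbb R^2$. Let $Z$ be twice the square of the largest absolute coefficient. By Cramer's rule, a common point of three lines has coordinates of absolute value at most $Z$. If three lines have no common point, some integer combination of their functions $h$, with multipliers of absolute value at most $Z$, is a nonzero integer constant. Their three strips $|h|<1/(3Z)$ then have no common point.

For each line take the two functions $\psi(\xi)=1/(3Z)\pm h(2Z\xi)$. Scale each so that the absolute values of its coefficients sum to at most $1$. At every $\xi$ at least one of the two is positive, and both are positive exactly when $2Z\xi$ is in the strip. Thus in a no-instance, at most $\nu+2$ functions are positive at any $\xi$. In a yes-instance, at least $\nu+3$ are positive at some $\xi\in[-\frac12,\frac12]^2$.

*Coordinates.* Let $M=(2p+1)^2$. Put $x_i=2dM\,u[i]-M$ for $i\le j$. Put $y_i=z-(2dM\,u[j+i]-M)$ for $i<j$, and $y_j=z$. Since $2j-1<d$, every point with $|x_i|\le M$ and $0\le y_i\le M$ for all $i$ arises from some $(u,z)$.

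An inequality of the form "a nonempty sum of $y_i$'s is less than an affine function of $x$" can be rewritten as $z<w(u,t)$. It therefore specifies a tuple $t$, which belongs to $C(q)$ exactly when $q$ satisfies the inequality. At the end, one increasing affine map brings all entries into $[0,1]$ without changing ranks.

*The dataset.* Let $s_{i,a}=y_i-2ax_i+a^2$. The *base tuples* are given by $s_{i,a}<0$, for $1\le i\le j$ and integers $1\le a\le2p+1$. There are at most $r-1$ of them.

Index the $m$ instances by $\mathbf a\in\{2,4,\dots,2p\}^j$. For instance $\mathbf a$, put $s=\sum_is_{i,a_i}$ and $\xi=(x_1-a_1,x_2-a_2)$. Its *gadget* consists of the $2\nu$ tuples $s<\psi(\xi)$ and the *cap* $s<1$.

Call $q$ *free* if $C(q)$ contains no base tuple. Since $s_{i,a\pm1}=s_{i,a}\mp2(x_i-a)+1$, a free point satisfies
$$s\ge0\quad\text{and}\quad|x_i-a_i|\le(1+s)/2\ \text{ for all }i.$$
Hence $\psi(\xi)\le\max\{1,(1+s)/2\}$, and $s<\psi(\xi)$ implies both $\psi(\xi)>0$ and $s<1$. So a free point that conflicts with a tuple of gadget $\mathbf a$ also conflicts with its cap, and has $|x_i-a_i|<1$ for all $i$. In particular, it conflicts with no other gadget.

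*Exactly one yes-instance.* Suppose $\mathbf a$ is the only yes-instance. Let $S$ consist of the base tuples and the cap of $\mathbf a$. A point on the envelope of $S$ is free and can conflict only with the gadget of one no-instance. Its conflict set has size at most $\nu+3$, so $k^*(r)\le\nu+4$.

Now choose $x$ with all $|x_i-a_i|\le\frac12$ such that at least $\nu+3$ functions of instance $\mathbf a$ are positive. Put $y_i=2a_ix_i-a_i^2\in[0,M]$. This point has $s=0$. It is free, because $s_{i,a}=(x_i-a)^2-(x_i-a_i)^2\ge0$ for every integer $a$. Its conflict set has at least $\nu+4$ tuples, all from gadget $\mathbf a$. By Lemma 1, every correct output contains a tuple of this gadget.

*Discarding an instance.* Given any $m$ instances, run the algorithm $O(\log n)$ times, treating oversized outputs as empty. Some gadget is met by at most half of the outputs. Discard its instance. If there was exactly one yes-instance, it survives with probability $1-n^{-3}$ by Hoeffding's inequality. If there were several, one survives in any case.

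*Solving 3-LINES.* We prune a self-reduction, as in Selman's argument for selective sets [21]. Keep a pool of fewer than $m$ instances of a common size $\nu$, initially just the input. While $\nu\ge12$, split each instance into six nearly equal blocks. Replace it by the twenty unions of three blocks, each padded with other lines of that instance to size $3\lceil\nu/6\rceil\le3\nu/4$. Then discard instances until fewer than $m$ remain.

With high probability, the pool always contains a yes-instance exactly when the input is one. Each stage uses $O(1)$ discards, and the sizes decrease geometrically. The final pool is solved directly. The total time is $O(n^c\log n)$. ∎

## IV. Algorithm in 2D

In this section we cover the utility space greedily by intervals. Each greedy step examines only $\tilde O(k)$ tuples in expectation, however often the top-$k$ set changes during the step.

### A. Algorithm Preparation

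As in [25], write $u=(x,1-x)$ and map $t$ to the line $y=t[1]x+t[2](1-x)$. Then $\mathbb U$ is an interval $[c_0,c_1]$, and we may assume $c_0<c_1$.

Fix $k$, and let $\lambda(x)$ be the $k$-th largest height of a line at $x$. A line $\ell$ *covers* $[a,b]$ if $\ell\ge\lambda$ on $[a,b]$. Equivalently, fewer than $k$ lines are strictly above $\ell$ at each point of $[a,b]$.

Let $K(a)$ be the first $k$ lines in decreasing lexicographic order of (height at $a$, slope). A line covers some $[a,b]$ with $b>a$ exactly when it coincides with a member of $K(a)$. For $a<c_1$ and $\ell\in K(a)$, let $\mathrm{reach}_a(\ell)$ be the largest $b\le c_1$ such that $\ell$ covers $[a,b]$.

**Lemma 3.** After $O(n\log n)$ preprocessing time and space, $K(a)$ and $\mathrm{reach}_a(\ell)$ can be computed in $O(k\log^2n)$ time.

*Proof.* Build a balanced tree on the lines sorted by slope, and store the upper envelope of every subtree. Binary search on an envelope finds, in $O(\log n)$ time, the first line of the subtree in the order defining $K(a)$. If all lines of the subtree have larger slope than $\ell$, binary search also finds the one with the leftmost crossing with $\ell$.

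To list $k$ lines in either order, keep disjoint subtrees in a priority queue, keyed by their first line. Extracting a line splits its subtree into $O(\log n)$ subtrees. In $O(k\log^2n)$ time this gives $K(a)$. It also gives the set $E$ of the $k$ lines of larger slope that cross $\ell$ furthest to the left, or all lines of larger slope if there are fewer.

Consider a line strictly above $\ell$ at some $x\ge a$. If its slope is at most that of $\ell$, it is strictly above $\ell$ at $a$, and so lies in $K(a)$. If it has larger slope and is not in $E$, then all $k$ lines of $E$ are strictly above $\ell$ at $x$. Thus $\ell(x)<\lambda(x)$ exactly when at least $k$ lines of $K(a)\cup E$ are strictly above $\ell$ at $x$. Sorting their crossings with $\ell$ gives the reach. ∎

The next lemma rests on the observation behind the factor-two rank bound of [3].

**Lemma 4.** Let $T=K(a)\cup K(b)$, and let $f(x)$ be the $k$-th largest height among the lines of $T$. A line $\ell$ covers $[a,b]$ if and only if $\ell\ge f$ on $[a,b]$.

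*Proof.* We have $f\le\lambda$, with equality at $a$ and $b$. This gives one direction. If $\ell\ge f$ on $[a,b]$, every line outside $T$ is on or below $\ell$ at both endpoints, and hence throughout. Fewer than $k$ lines of $T$ are strictly above $\ell$ at any point. ∎

We must test many lines against $f$ without constructing $f$. The next two lemmas adapt the computation of planar depth regions [7], [15] to an interval and to degenerate inputs. They use Chan's optimization technique.

**Fact 2 [6].** Suppose that for every size-$m$ instance of a maximization problem we can, in $O(m\log m)$ time, do two things: decide whether the optimum exceeds a given value, and express the optimum as the maximum over $O(1)$ instances of size at most $\lceil m/2\rceil$. Then the problem can be solved in $O(m\log m)$ expected time.

**Lemma 5.** Given a triangle $\tau$, $m$ lines and an integer $j$, call a point of $\tau$ *feasible* if at least $j$ lines pass on or above it. For any $\sigma$, a feasible point maximizing $y-\sigma x$, if one exists, can be found in $O(m\log m)$ expected time.

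*Proof.* The feasible points on a segment can be found by sorting the crossings along it. Moving a point down within $\tau$ preserves feasibility. So the polygon $\tau\cap\{y-\sigma x\ge\theta\}$ contains a feasible point exactly when its boundary does. Increasing $\theta$ infinitesimally gives the strict test in Fact 2.

In $O(m)$ time, cut $\tau$ into $O(1)$ triangles whose interiors each meet at most $m/2$ lines [10]. For each triangle, keep these lines and reduce $j$ by the number of other lines on or above the whole triangle. This preserves feasibility in the interior and creates no new feasible point. Solve the edges directly by sorting. Fact 2 now applies. ∎

**Lemma 6.** Let $a<b$, and let $T$ and $f$ be as in Lemma 4, with $m=|T|$. All lines $\ell\in T$ with $\ell\ge f$ on $[a,b]$ can be found in $O(m\log^2(2m))$ expected time.

*Proof.* A *$\sigma$-peak* is a point of the graph of $f$ over $[a,b]$ that maximizes $y-\sigma x$. A line of slope $\sigma$ passes the test exactly when it is on or above a $\sigma$-peak. We compute one peak for each distinct slope in $T$. For the two extreme slopes, apply Lemma 5 to the two triangles forming $[a,b]\times[0,1]$. The other slopes are handled recursively.

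*One recursive call.* We are given slopes $\sigma_1>\sigma_2$ with peaks $p_1,p_2$. Let $g_i$ be the line of slope $\sigma_i$ through $p_i$, and let $o=g_1\cap g_2$. Both lines are on or above the graph, so $p_1,o,p_2$ appear in weak left-to-right order. If $o\in\{p_1,p_2\}$, then $o$ is a peak for all intermediate slopes, and the call ends.

Otherwise let $\tau$ be the triangle $p_1op_2$, and let $\sigma$ be the median intermediate slope. Every $\sigma$-peak $p$ lies in $\tau$. Indeed, $p$ is on or below $g_1$ and $g_2$, so $p=o+\alpha_1(p_1-o)+\alpha_2(p_2-o)$ with $\alpha_1,\alpha_2\ge0$. Let $\delta_i>0$ be the decrease of $y-\sigma x$ from $o$ to $p_i$. Maximality gives $\alpha_1\delta_1+\alpha_2\delta_2\le\min\{\delta_1,\delta_2\}$, so $\alpha_1+\alpha_2\le1$.

Call a line *active* if it meets the interior of $\tau$. Let $h$ count the other lines on or above all of $\tau$. The remaining lines can touch $\tau$ only on the side $p_1p_2$. Apply Lemma 5 to the active lines with $j=k-h$. Every feasible point is on or below the graph, and every graph point in $\tau$ off the side $p_1p_2$ is feasible. Hence the best of $p_1$, $p_2$ and the returned point is a $\sigma$-peak.

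Recurse on $(\sigma_1,\sigma)$ and $(\sigma,\sigma_2)$. The new supporting line meets both $p_1o$ and $op_2$, so the new triangles lie in $\tau$. Their active lines and counts are obtained by scanning the active lines of $\tau$.

*Running time.* Fix a depth of the recursion, and let $G$ be the minimum of the supporting lines of its calls. The triangles at this depth have $x$-ranges with disjoint interiors, and their upper sides lie on the graph of $G$. If $\ell$ is active in a triangle, then $G-\ell$ takes both positive and negative values on its $x$-range. Since $G-\ell$ is concave, this happens for at most two triangles. Each depth therefore costs $O(m\log(2m))$ expected time, and there are $O(\log(2m))$ depths. ∎

### B. Algorithm Description

**Algorithm 1: Cover2D$(r,k)$**

1. Set $a=c_0$ and $S=\emptyset$.
2. Repeat at most $r$ times:
   - (a) Set $Q=K(a)$.
   - (b) Choose $\ell\in Q$ uniformly at random and compute $b=\mathrm{reach}_a(\ell)$. If $b=c_1$, return $S\cup\{\ell\}$.
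   - (c) Keep in $Q$ only the lines whose reach exceeds $b$. If $Q\ne\emptyset$, go to (b).
   - (d) Add $\ell$ to $S$ and set $a=b$.
3. Report failure.

To solve RRM, run Cover2D for $k=1,2,4,\dots$, capped at $n$, until it succeeds. Then find the least successful $k$ by binary search.

**Theorem 2.** In 2D space, RRM and RRRM can be solved exactly in
$$O(n\log n+r\,k^*(r)\log^4n)=O(n\log^4n)$$
expected time and $O(n\log n)$ space. RRR can be solved exactly in $O(n\log^3n)$ expected time.

*Proof.* A returned set covers $[c_0,c_1]$, so its rank-regret is at most $k$.

Conversely, suppose some set of at most $r$ lines has rank-regret at most $k$. Each line appears at most once on its envelope. So there are $c_0=z_0<\dots<z_s=c_1$, with $s\le r$, such that each $[z_i,z_{i+1}]$ is covered by one line. Every iteration of step 2 selects a line of maximum reach. By induction, the first $i$ iterations cover $[c_0,z_i]$, and the algorithm succeeds.

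A line has reach greater than $b$ exactly when it covers $[a,b]$ and coincides with a member of $K(b)$. By Lemmas 3, 4 and 6, steps (b) and (c) take $O(k\log^2n)$ expected time. They remove at least half of $Q$ in expectation, so they are repeated $O(\log n)$ times in expectation. One call of Cover2D therefore costs $O(rk\log^3n)$.

The search makes $O(\log n)$ calls, all with $k\le2k^*(r)$. Equation (1) gives the stated bound.

For RRR, run Cover2D once with no limit on the iterations. It returns a smallest set, by the same induction. By Fact 1 with $\rho=2n/k$, it makes $O(n/k)$ iterations. ∎

## V. Algorithm in HD

A set of utility vectors fixed in advance can miss a small region where the rank is poor. We instead choose test points adaptively, from cells that contain the whole envelope of the current solution. Throughout this section $d\ge3$.

### A. Algorithm Preparation

We use Matoušek's shallow cutting lemma and partition theorem in the following forms. Intersections with a sample are counted with multiplicity.

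**Fact 3 [17].** There are constants $c,\beta\ge1$ with the following property. Given a multiset $R$ of $m$ tuples and $2\le\rho\le m$, one can compute in polynomial time $O(\rho^{\lfloor d/2\rfloor})$ convex polytopes in $\mathbb U\times[0,1]$, called *cells*, each with at most $\beta$ vertices, such that:

- every $q\in\mathbb U\times[0,1]$ with $|C(q)\cap R|\le m/\rho$ lies in a cell;
- every point $q$ of a cell has $|C(q)\cap R|\le cm/\rho$.

The cells are the clipped simplices of a shallow cutting. For degenerate input, perturb $R$ infinitesimally and take limits. The second property persists because conflicts are strict inequalities. The first follows by considering points slightly above $q$.

**Fact 4 [16].** In $O(n\log n)$ time, $D$ can be split into $O(\sqrt n)$ classes of size $O(\sqrt n)$, each contained in a relatively open simplex, so that every hyperplane crosses $O(n^{1/2-1/(2d)})$ of the simplices. Here crossing means meeting without containing.

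### B. Algorithm for RRM

#### 1) Solver for a Given Threshold

The solver takes a threshold $k$, an error $0<\epsilon\le1$, and a finite set $\mathbb D\subseteq\mathbb U$ on which no error is allowed. The set $\mathbb D$ may be empty. Taking a small net from every cell, as in step (e), follows [17].

**Algorithm 2: CoverHD$(r,k,\epsilon,\mathbb D)$**

1. Set $\mu\equiv1$ and $\rho=4cr$.
2. Repeat at most $\lfloor6r\ln n\rfloor+1$ times:
   - (a) Draw a multiset $R$ of $\Theta(r^2\log n)$ independent tuples, with probabilities proportional to $\mu$.
   - (b) Compute a $1/\rho$-net $N$ of $R$ and the cells of Fact 3.
   - (c) For each cell $\tau$, let $X_\tau$ be the union of the conflict sets of its vertices. If $X_\tau\neq\emptyset$, draw a multiset $A_\tau$ of $\Theta(\epsilon^{-2}\log n)$ independent uniform tuples from $X_\tau$, and find $q_\tau\in\tau$ maximizing $|C(q_\tau)\cap A_\tau|$.
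   - (d) Test all cell vertices, all points $q_\tau$, and the points $(u,w(u,N))$ for $u\in\mathbb D$. If some test point $q$ has $|C(q)|\ge k$, double the weights in one such $C(q)$ and start the next round.
   - (e) Otherwise, compute a $1/(2\beta)$-net $N_\tau$ of each $A_\tau$. Return $N$ and $N^+=N\cup\bigcup_\tau N_\tau$.
3. Report failure.

#### 2) Binary Search

Start with $low=0$ and $high=n$, and run the solver at $high$. While $high-low>1$, run it at the midpoint. Move $high$ there on success and $low$ there on failure. Return the sets obtained at the final $high$.

If the solver succeeds whenever $k\ge k^*(r)$, then $low<k^*(r)$ throughout. The final threshold is then at most $k^*(r)$.

#### 3) Theoretical Results

**Theorem 3.** With high probability, the returned sets satisfy:

1. $|N|=O(r\log 2r)$ and $\nabla(N)\le(1+\epsilon)k^*(r)$;
2. $\nabla_u(N)\le k^*(r)$ for every $u\in\mathbb D$;
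3. $|N^+|=O(r^{\lfloor d/2\rfloor})$ and $\nabla(N^+)\le k^*(r)$.

*Proof.* Halfspaces cut out $O(n^d)$ subsets of $D$, and the algorithm draws $n^{O(1)}$ multisets. By Hoeffding's inequality and a union bound, the following holds with high probability for every halfspace. Each $R$ estimates its fraction of the weight $\mu(D)$ within $1/(4r)$, and each $A_\tau$ estimates its fraction of $X_\tau$ within $\epsilon/(2\beta)$. Assume this event.

*Termination.* Since $N$ is a net of $R$, Fact 3 gives:
$$\text{if } q\in\mathbb U\times[0,1]\text{ and }C(q)\cap N=\emptyset,\text{ then }q\text{ lies in a cell.}\tag{2}$$
In particular, every test point $q$ lies in a cell, and so
$$\frac{\mu(C(q))}{\mu(D)}\le\frac c\rho+\frac1{4r}=\frac1{2r}.$$
Step (d) is therefore a doubling step. By Lemma 2, the solver succeeds whenever $k\ge k^*(r)$. It remains to analyze a successful round with $k\le k^*(r)$.

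*Estimates within a cell.* In this round all test points have $|C(q)|\le k-1$. This proves part 2, and it gives $|X_\tau|<\beta k$. By Lemma 1, $C(q)\subseteq X_\tau$ for all $q\in\tau$. Cells with empty $X_\tau$ thus have no conflicts. In any other cell, the estimate
$$e(q)=|X_\tau|\cdot|C(q)\cap A_\tau|/|A_\tau|$$
differs from $|C(q)|$ by at most $\epsilon k/2$.

*The set $N$.* By (2), every point $q$ on the envelope of $N$ lies in a cell $\tau$. Then
$$|C(q)|\le e(q)+\tfrac{\epsilon k}2\le e(q_\tau)+\tfrac{\epsilon k}2\le|C(q_\tau)|+\epsilon k\le(1+\epsilon)k-1 .$$
Lemma 1 and Fact 1 give part 1.

*The set $N^+$.* By (2), every point $q$ on the envelope of $N^+$ also lies in a cell $\tau$. Suppose $|C(q)|\ge k$. Then $e(q)\ge k/2$, so $C(q)$ contains more than a $1/(2\beta)$ fraction of $A_\tau$. It therefore contains a tuple of $N_\tau\subseteq N^+$, a contradiction. Hence $\nabla(N^+)\le k$.

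Each cell adds $O(1)$ tuples. By Fact 1, $|N|=O(r)$ for $d=3$ and $|N|=O(r^2)$ for $d\ge4$. This proves part 3. ∎

**Theorem 4.** The algorithm can be implemented in $O(n\log n)+((r+|\mathbb D|)/\epsilon)^{O(1)}$ time.

*Proof.* Put $y=(r+|\mathbb D|)/\epsilon$. Each $q_\tau$ is found by enumerating the faces of the arrangement of $A_\tau$ inside $\tau$. Thus all work on samples takes $(y\log n)^{O(1)}$ time.

The sets $X_\tau$ are never listed. The dataset is accessed by $(y\log n)^{O(1)}$ operations. Each one counts, samples from, or doubles the tuples in a union of $O(1)$ open halfspaces.

Build the partition of Fact 4. For each class, store its size, its total weight and a common multiplier for its weights. A class whose simplex is crossed by no bounding hyperplane lies wholly inside or wholly outside the union, and is handled in $O(1)$ time. The other classes are scanned. To sample, choose a class according to its contribution and then scan it. Each operation takes $O(n^{1-1/(2d)})$ time. Resetting the weights takes $O(n)$ time per call of the solver.

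The total is $O(n\log n+y^a\,n^{1-1/(2d)}\log^an)$ for a constant $a$. If $y^a\le n^{1/(4d)}$, the second term is $O(n)$. Otherwise $n<y^{4ad}$, and the term is $y^{O(1)}$. ∎

We now restate the result in the setting of [25, Theorem 10]. There $\mathbb U$ is the whole simplex, and each attribute attains the value $1$ on a set $B$ of at most $d$ tuples.

**Corollary 1.** For every budget $r$ above a constant depending on $d$, there is $s=\Omega(r/\log r)$ with the following property. In $O(n\log n)+(r/(\epsilon\delta))^{O(1)}$ time one can find, with high probability, a set $S$ of at most $r$ tuples such that, for $k=k^*(s)$:

1. $\nabla_u(S)\le(1+\epsilon)k$ for every $u$;
2. $\nabla_u(S)\le k$ for at least a $1-\delta$ fraction of the directions $u$;
3. for every $u$, $w(u,S)$ is at least $1-\epsilon$ times the $k$-th highest utility in $D$.

*Proof.* Let $\mathbb D$ be the vector set of HDRRM for budget $r$, rescaled to the simplex. Theorems 6 and 7 of [25] show that, with high probability, items 2 and 3 hold for every $S\supseteq B$ with $|S|\le r$ and $\nabla_{\mathbb D}(S)\le k$. Choose the largest $s$ for which Theorem 3, run with parameter $s$, guarantees $|N|\le r-d$. Return $N\cup B$. The powers of $\log n$ coming from $|\mathbb D|$ are absorbed as in Theorem 4. ∎

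### C. Modifications for 3D Space

For $d=3$ we can remove the additive polynomial in $r$. We assume that $\mathbb U$ is two-dimensional and that the planes are in general position. In particular, no four of them share a point.

**Fact 5 [9].** For $1\le k\le n$, one can partition $\mathbb U$ into $O(n/k)$ triangles in deterministic $O(n\log n)$ time. Each triangle $\tau$ comes with an affine function $g_\tau$ and a list $X_\tau$ of $O(k)$ tuples. Every *floor point* $q=(u,g_\tau(u))$, $u\in\tau$, satisfies $|C(q)|\ge k$ and $C(q)\subseteq X_\tau$.

The floor points form the bases of the prisms of a vertical shallow cutting for level $k+3$. When $k$ exceeds a constant fraction of $n$, take $g_\tau=-1$ and $X_\tau=D$.

The next lemma combines the local-ratio method [4] with dynamic halfplane intersection [20].

**Lemma 7.** Given a triangle $\tau$ and $m$ open halfplanes with positive weights, one can find in $O(m\log^2(2m))$ time a point of $\tau$ where the total weight of the halfplanes containing it is at most three times the minimum over $\tau$.

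*Proof.* Give each halfplane a residual, initially its weight. Maintain a set of active halfplanes, initially empty, and the nonempty convex polygon $P$ of points of $\tau$ outside all of them. Updates and extreme-point queries on $P$ take $O(\log^2(2m))$ time [20].

Process the halfplanes $h$ in turn. While $h$ has positive residual and $P\subseteq h$, do the following. The constraints defining the extreme point of $P$ opposite to the inner normal of $h$ give at most two active halfplanes that, together with $h$, cover $\tau$. Subtract the smallest residual in this group from every residual in the group, and deactivate the halfplanes that reach zero. After the loop, activate $h$ if its residual is positive.

Each subtraction zeroes a residual, so there are at most $m$ of them. Let $\Lambda$ be the sum of the subtracted amounts, counted once per group. Every point of $\tau$ lies in a member of every group, so its weight is at least $\Lambda$. A point of the final $P$ lies only in halfplanes of residual zero, whose total weight is at most $3\Lambda$. ∎

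**Theorem 5.** For $d=3$, input in general position and every $r$, a set of $O(r)$ tuples with rank-regret at most $k^*(r)$ can be computed deterministically in $O(n\log^4n)$ time.

*Proof.* By (1), the binary search can start with $high=O(n/r)$. For each such $k$ we give an $O(n\log^3n)$ time solver that succeeds whenever $k\ge k^*(r)$. It groups the doubling steps into phases, as in [1], [8].

*Reweighting.* Compute the triangles of Fact 5 and set $\mu\equiv1$. At the start of a phase, record $W=\mu(D)$, and then scan the triangles. On the floor over $\tau$, each tuple of $X_\tau$ conflicts with the points of an open halfplane. Use Lemma 7 to find a floor point $q$ with $\mu(C(q))$ at most three times the minimum over this floor.

If $\mu(C(q))\le W/(2r)$, double the weights in $C(q)$ and examine $\tau$ again. Otherwise move to the next triangle. After $r$ doublings, start a new phase. After more than $6r\ln n$ doublings in total, report failure.

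By Lemma 2, failure implies $k<k^*(r)$. There are $O(\log n)$ phases. Each uses Lemma 7 at most $O(n/k+r)=O(n/k)$ times, on $O(k)$ halfplanes. The time is $O(n\log^3n)$.

*A first net.* Suppose a scan finishes within one phase. Then $\mu(D)\le3W/2$. Weights never decrease, so every floor point has
$$\mu(C(q))>W/(6r)\ge\mu(D)/(9r).$$
Replace each tuple $t$ by $\lceil n\mu(t)/\mu(D)\rceil$ copies, at most $2n$ in all. Compute a $1/(18r)$-net $N$ of this multiset, of size $O(r)$. It meets the conflict set of every floor point, so its envelope lies above all floors. An envelope point over $\tau$ therefore has its conflict set inside $X_\tau$.

*Reaching rank $k$.* Triangulate the envelope of $N$ over $\mathbb U$ into $O(r)$ triangles. For each of them, locate its three vertices in the partition of Fact 5, and let $Y$ be the union of the three lists. Then $|Y|=O(k)$. By Lemma 1, $Y$ contains $C(q)$ for every $q$ on or above this triangle. Add a net of $Y$, of size $O(1)$, that meets every open halfspace containing at least $k$ tuples of $Y$.

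The resulting set has $O(r)$ tuples, and no point on its envelope has $k$ or more conflicts. The last two steps take $O(n\log n+rk\log n)=O(n\log n)$ time. ∎

### D. Comparison

Table I compares the algorithms against the best set of $r$ tuples, with $k^*=k^*(r)$. Here $L$ is the number of top-$k^*$ sets.

**Table I. Size, rank-regret and running time**

| $d$ | Algorithm | Size | Rank-regret | Time |
|---|---|---|---|---|
| 2 | 2DRRM [25] | $r$ | $k^*$ | $O(n^2\log n)$ |
| 2 | Listing, with [12], [24] | $r$ | $k^*$ | $\tilde O(n(k^*)^{1/3})$ |
| 2 | **Theorem 2** | $r$ | $k^*$ | $O(n\log^4n)$ |
| 3 | Listing, with [1], [8] | $O(r)$ | $k^*$ | at least $L$ |
| 3 | **Theorem 5** | $O(r)$ | $k^*$ | $O(n\log^4n)$ |
| $\ge3$ | HDRRM [25] | $O(r\log\lvert\mathbb D\rvert)$ | $k^*$ on $\mathbb D$; no worst-case bound | $O(n\lvert\mathbb D\rvert\log n)$ |
| $\ge3$ | Listing, with [5] | $O(r\log 2r)$ | $k^*$ | at least $L$ |
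| $\ge3$ | **Theorem 3**, set $N$ | $O(r\log 2r)$ | $(1+\epsilon)k^*$ | $O(n\log n)+(r/\epsilon)^{O(1)}$ |
| $\ge3$ | **Theorem 3**, set $N^+$ | $O(r^{\lfloor d/2\rfloor})$ | $k^*$ | $O(n\log n)+r^{O(1)}$ |

For $d\ge4$ and large fixed $r$, Theorem 1 explains why the last two rows are separate. A near-linear algorithm with the size of $N$ and the rank-regret of $N^+$ would solve 3-LINES, and hence 3SUM, in near-linear time.

## VI. Conclusion

We have shown that RRM has a near-linear exact algorithm in 2D space, and a near-linear algorithm in 3D space that loses only a constant factor in size. In every fixed dimension, rank guarantees for all utility functions are attainable in $O(n\log n)$ time plus a polynomial in $r/\epsilon$. For $d\ge4$, the size needed to match the optimal rank in near-linear time is $\Theta(r^{\lfloor d/2\rfloor})$, unless 3SUM has a near-linear algorithm.

The results are theoretical, and the algorithms have not been evaluated experimentally. Our HD algorithms require a polytope as the utility space, whereas HDRRM accepts any convex space. Worst-case guarantees for curved spaces remain open, as does an $O(n\log n)$ bound in 2D.
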